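\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tc}{\check\theta}

\title{Gaussian approximation of high-dimensional quantile regression\\ in total variation: the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

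\begin{document}
\maketitle

\begin{abstract}
We study the distribution of the empirical minimizer of the pinball risk over a linear class of growing dimension $p$. We prove that the law of the whole coefficient vector is within total variation distance $C\sqrt{hp}$ of the usual sandwich Gaussian law, where $h$ is the largest leverage of the design. The design is arbitrary. The model may be heteroscedastic and misspecified, and the responses need no moments. Their densities only have to be Lipschitz and bounded above and below near the target. A matching lower bound shows that the rate is optimal.

For balanced designs the error is of order $p/\sqrt n$, so the Gaussian approximation holds simultaneously for all events as soon as $p^2=o(n)$. Published guarantees for this estimator require $p^3=o(n)$, up to logarithms, for a single linear functional. In fixed dimension we obtain a Berry--Esseen bound of order $n^{-1/2}$ with no logarithmic factor. The proof avoids the Bahadur representation, whose remainder is too large. It relies on the independence of the responses given the fit and the signs of the residuals.
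\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent real responses attached to feature vectors $x_1,\dots,x_n\in\R^p$. Quantile regression (Koenker and Bassett, 1978) learns a predictor $x\mapsto\ip{x}{\widehat\beta}$ of the conditional quantile by minimizing the empirical pinball risk. It is a standard way of building prediction intervals on top of a fixed representation, and it remains meaningful for heavy-tailed responses.

The uncertainty of $\widehat\beta$ is usually quantified by treating it as a Gaussian vector. Two questions then arise: how large may $p$ be, and how accurate is the approximation? One linear functional at a time is often not enough. Simultaneous bands, tests of many coefficients and selection events all depend on the joint law.

\paragraph{Related works}
Regression with a growing number of parameters was first analyzed by Huber (1973). Writing $h$ for the largest leverage, he conjectured that $hp\to0$ suffices for each linear functional of an M-estimator to be asymptotically normal (see Huber, 1981, Chapter 7). For balanced designs, where $h\asymp p/n$, this reads $p^2=o(n)$. Smooth losses were studied by Yohai and Maronna (1979), Portnoy (1985) and Mammen (1989). The scale $p^2=o(n)$ also appears in joint central limit theorems for sums of independent vectors (Portnoy, 1986; Bubeck and Ganguly, 2018).

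For the pinball loss, Welsh (1989), He and Shao (2000), Belloni et al.\ (2019) and Pan and Zhou (2021) obtain the normality of a linear functional under conditions which amount at best to $p^3=o(n)$, up to logarithms. He et al.\ (2023) reach $p^{8/3}=o(n)$ for a different estimator, based on a smoothed loss. These works compare the estimator with a sum of independent scores. For the unsmoothed estimator this Bahadur representation has a standardized remainder of exact order $n^{-1/4}$, even when $p=1$ (Kiefer, 1967). The available bounds on its Euclidean norm are of order $p^{3/4}n^{-1/4}$. Moreover, the sum of scores is discrete, so the representation gives no bound in total variation.

For sample quantiles, the explicit density yields the rate $n^{-1/2}$ in total variation (Reiss, 1989). The closest result for regression is due to Portnoy (2012). He expands the finite-sample density for fixed $p$, under a Cram\'er-type condition on the design, and obtains the rate $n^{-1/2}$ up to logarithmic factors. His result also covers the process indexed by the quantile level, which we do not consider.

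\paragraph{Purpose and contributions}
We answer both questions. Theorem~\ref{thm:main} bounds the total variation distance between $\widehat\beta$ and its Gaussian approximation by $C\sqrt{hp}$, for every design and every dimension. Proposition~\ref{prop:lower} shows that this rate cannot be improved. The condition that Huber proposed for one functional thus governs the entire $p$-dimensional law.

The proof has three steps. We first expand the estimator in terms of scores evaluated at the fit. These scores are dependent, but the remainder is only of order $\sqrt{hp}$. We then show that the noise can be replaced by Gaussian noise at the same cost. With Gaussian noise the estimator contains an independent Gaussian component, and we spend part of it to make the scores independent.

Section~\ref{sec:framework} introduces the setting and the conditional independence property. Section~\ref{sec:stats} states the main results and the three steps. The proofs are in the Appendix.

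\section{Framework}\label{sec:framework}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The total variation distance between the laws of $W$ and $W'$ is $\tv(W,W')$. The symbol $N_\Sigma$ denotes a centered Gaussian vector with covariance $\Sigma$, independent of everything else. The standard normal distribution function and density are $\Phi$ and $\varphi$.

\subsection{Quantile regression}

Fix $\tau\in(0,1)$ and let $\rho_\tau(y)=y(\tau-\un_{y<0})$. The vectors $x_i$ are deterministic and span $\R^p$. The estimator $\widehat\beta$ minimizes
\[
\beta\mapsto\sum_{i=1}^n\rho_\tau\big(Y_i-\ip{x_i}{\beta}\big).
\]
The set of minimizers is nonempty, compact and convex. If it has several points, we take the lexicographically smallest one in a fixed basis. Some rule is needed for a statement in total variation, since an arbitrary selection could have a discrete law.

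Let $F_i$ be the distribution function of $Y_i$, assumed continuous. Subtracting $\rho_\tau(Y_i)$ from the loss makes the risk finite without any moment condition (Christmann et al., 2009), and
\[
\E[\rho_\tau(Y_i-t)-\rho_\tau(Y_i)]=\int_0^t(F_i(y)-\tau)\,dy
\]
(see Leroux et al., 2026, proof of Lemma A.1). The target $\beta^*$ is a minimizer of the resulting risk. Equivalently,
\begin{equation}\label{eq:target}
\sum_{i=1}^n(\tau-\tau_i)x_i=0,\qquad\text{where }\tau_i=F_i\big(\ip{x_i}{\beta^*}\big).
\end{equation}
In a well-specified model $\tau_i=\tau$ for all $i$. We do not require this.

\subsection{The growing dimension setting}

We make one assumption, which involves a constant $K\ge1$.

\begin{assumption}[Local regularity]\label{ass}
Each $F_i$ is continuous. On the interval $|y-\ip{x_i}{\beta^*}|\le1/K$ it has a $K$-Lipschitz derivative $f_i$ with $1/K\le f_i\le K$.
\end{assumption}

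This implies $K^{-2}\le\tau_i\le1-K^{-2}$. Put $\kappa_i=f_i(\ip{x_i}{\beta^*})$. The \emph{sandwich covariance} is
\[
V=\Big(\sum_i\kappa_ix_ix_i^\top\Big)^{-1}\Big(\sum_i\tau_i(1-\tau_i)x_ix_i^\top\Big)\Big(\sum_i\kappa_ix_ix_i^\top\Big)^{-1}.
\]
The \emph{leverages} $h_i=x_i^\top(\sum_jx_jx_j^\top)^{-1}x_i$ sum to $p$. We set
\[
h=\max_ih_i,\qquad\eps=\sqrt{hp},
\]
so that $\sum_ih_i^2\le\eps^2$ and $h\le\eps^2$.

\subsection{Examples}

\begin{example}[Linear model]
Let $Y_i=\ip{x_i}{\beta^*}+\sigma_i\zeta_i$, with $\sigma_i$ bounded above and below. Let the $\zeta_i$ be i.i.d.\ with $\tau$-quantile zero and a density that is positive and Lipschitz near zero, for instance a shifted Cauchy density. Then Assumption~\ref{ass} holds for every design.
\end{example}

\begin{example}[Feature maps]
Let $x_i$ be the image of an input under a fixed feature map, such as a spline basis or a frozen network. Assumption~\ref{ass} only concerns the conditional densities near the best linear predictor. If $h\asymp p/n$ and $p\asymp n^{d/(2s+d)}$, the usual choice for smoothness $s$ in dimension $d$, then $\eps\to0$ exactly when $s>d/2$.
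\end{example}

\subsection{Notations and the localized estimator}\label{sec:notation}

Except in Section~\ref{sec:main} and its proofs, we use normalized coordinates. We replace $Y_i$ by $Y_i-\ip{x_i}{\beta^*}$ and put
\[
z_i=\Big(\sum_jx_jx_j^\top\Big)^{-1/2}x_i,\qquad
\widehat\theta=\Big(\sum_jx_jx_j^\top\Big)^{1/2}(\widehat\beta-\beta^*).
\]
The matrix $Z$ with rows $z_i^\top$ satisfies $Z^\top Z=\Id$, and $\|z_i\|^2=h_i$. The matrix $A=\sum_i\kappa_iz_iz_i^\top$ has its eigenvalues in $[1/K,K]$. The sandwich covariance becomes
\[
V=A^{-1}\Big(\sum_i\tau_i(1-\tau_i)z_iz_i^\top\Big)A^{-1}.
\]

Let $r\in(0,1/(4K^3)]$ be a constant, to be chosen in terms of $K$. The letters $C,c$ denote positive constants that depend only on $K$, while $C_r,c_r$ may also depend on $r$.

The \emph{localized estimator} $\tc$ minimizes $\sum_i\rho_\tau(Y_i-\ip{z_i}{\theta})$ over the ball $\|\theta\|\le r/\sqrt h$, with the same rule for ties. Define
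\[
m_i=\ip{z_i}{\tc},\quad u_i=F_i(m_i),\quad U_i=F_i(Y_i),\quad s_i=\mathrm{sign}(Y_i-m_i),\quad I=\{i:s_i=0\}.
\]
The $U_i$ are independent and uniform on $(0,1)$, and $I$ is the set of interpolated observations. We always have $|m_i|\le r$. Hence
\begin{equation}\label{eq:basic}
|u_i-\tau_i|\le K|m_i|\le Kr,\qquad u_i(1-u_i)\ge c,\qquad
|\kappa_im_i-(u_i-\tau_i)|\le Km_i^2.
\end{equation}
Let $\G$ be the $\sigma$-field generated by $\tc$ and the signs $s_1,\dots,s_n$.

A regression quantile does not change when a response moves without crossing the fit (Koenker and Bassett, 1978). This invariance has the following consequence, which extends the Markov property of order statistics.

\begin{lemma}[Conditional independence]\label{lem:ci}
Given $\G$, the responses are independent. The variable $U_i$ is uniform on $(0,u_i)$ if $s_i=-1$, uniform on $(u_i,1)$ if $s_i=1$, and equal to $u_i$ if $s_i=0$. Moreover $|I|\le p$ almost surely, and $\tc=\widehat\theta$ whenever $\|\tc\|<r/\sqrt h$.
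\end{lemma}

We call \emph{fitted scores} the variables
\[
\xi_i=\E[2U_i-1\mid\G]=
\begin{cases}u_i-\un_{Y_i<m_i},&i\notin I,\\2u_i-1,&i\in I.\end{cases}
\]
They take the place of the usual scores $\psi_i=\tau_i-\un_{U_i<\tau_i}$. The next statement shows that they form a multiplicative system, in the sense used by Azuma (1967).

\begin{corollary}[Properties of the fitted scores]\label{cor:mult}~
\begin{enumerate}
\item If $\E k_i(U_i)=0$ for all $i$, then $\E\prod_{i\in J}\E[k_i(U_i)\mid\G]=0$ for every nonempty set $J$ of indices.
\item If $q\in C^1[0,1]$ and $k(u)=\frac{d}{du}[u(1-u)q(u)]$, then $\E k(U_i)=0$ and
\[
\E[k(U_i)\mid\G]=u_i(1-u_i)q'(u_i)\un_{i\in I}-q(u_i)\xi_i.
\]
\item Let $g$ be a standard Gaussian vector and let $\Psi\colon\R^n\to[0,\infty)$ be convex. Then $\E\Psi(\xi)\le\E\Psi(2g)$. If $\Psi$ is also $L$-Lipschitz, then for $t>0$,
\[
\PP\big(\Psi(\xi)\ge\E\Psi(2g)+t\big)\le e^{-t^2/(8L^2)}.
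\]
\end{enumerate}
\end{corollary}

\section{Statistical guarantees}\label{sec:stats}

\subsection{Gaussian approximation and its optimality}\label{sec:main}

\begin{theorem}[Berry--Esseen bound in total variation]\label{thm:main}
Under Assumption~\ref{ass}, for every $n$, $p$ and design,
\[
\tv\big(\widehat\beta,\ \beta^*+N_V\big)\le C\sqrt{hp},
\]
where $C$ depends only on $K$.
\end{theorem}

In particular, let $E$ be any Borel set with $\PP(N_V\in E)=1-\alpha$. Then the region $\widehat\beta-E$ covers $\beta^*$ with probability within $C\sqrt{hp}$ of $1-\alpha$. The estimation of $V$ is a separate question, which we do not address.

No approximation that depends only on the design and on $(\beta^*,\tau_i,\kappa_i)$ can be more accurate in general.

\begin{proposition}[Lower bound]\label{prop:lower}
For every $\tau\in(0,1)$ there are $K,k_0,c>0$ with the following property. For all integers $p\ge1$ and $k\ge k_0$ there are a design with $h=1/k$ and two well-specified models with i.i.d.\ noise such that
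\begin{enumerate}
\item both models satisfy Assumption~\ref{ass}, with the same $\beta^*$, $\tau_i$ and $\kappa_i$;
\item the two laws of $\widehat\beta$ are at total variation distance at least $c\min(1,\sqrt{hp})$.
\end{enumerate}
In one of the two models, therefore, $\tv(\widehat\beta,\beta^*+N_V)\ge(c/2)\min(1,\sqrt{hp})$.
\end{proposition}

The upper bound carries over to random features.

\begin{corollary}[Random design]\label{cor:random}
Let $(X_i,Y_i)$ be i.i.d.\ copies of $(X,Y)$. Assume that $\Sigma=\E XX^\top$ is invertible and that $\|\Sigma^{-1/2}X\|^2\le D$ almost surely. Assume that the conditional $\tau$-quantile of $Y$ is $\ip{X}{\beta^*}$, and that the conditional laws satisfy Assumption~\ref{ass}. Put $J=\E[f(\ip{X}{\beta^*}\mid X)XX^\top]$, where $f(\cdot\mid X)$ is the conditional density. Then
\[
\tv\Big(\sqrt n(\widehat\beta-\beta^*),\ N_{\tau(1-\tau)J^{-1}\Sigma J^{-1}}\Big)\le C\sqrt{Dp/n}.
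\]
Here $\widehat\beta$ may be defined arbitrarily when the $X_i$ do not span $\R^p$.
\end{corollary}

\subsection{Decomposition of the estimation error}\label{sec:dec}

From now on Assumption~\ref{ass} is in force. Define the linear term, the remainder and the \emph{interpolation term} by
\[
S=\sum_i\xi_iz_i,\qquad R=A\tc-S,\qquad M=\sup_{\|v\|\le1}\sum_{i\in I}|\ip{z_i}{v}|.
\]

\begin{lemma}[Error decomposition]\label{lem:dec}
Almost surely $\|\tc\|\le K(\|S\|+\sqrt p)$. In particular $\E\|m\|^2\le Cp$. On the event $\|\tc\|<r/\sqrt h$,
\[
\|R\|\le K\|m\|_4^2+M.
\]
\end{lemma}

We shall also need to replace smooth functions of $(s_i,u_i)$ by constants.

\begin{lemma}[Averaging]\label{lem:avg}
Let $X_1,\dots,X_n$ be random variables bounded by $C$, with $X_i=k_i^\pm(u_i)$ on $\{s_i=\pm1\}$. Assume that the functions $k_i^\pm$ are bounded by $C$ and $C$-Lipschitz on $[\tau_i-Kr,\tau_i+Kr]$. Put
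\[
\bar X_i=\tau_ik_i^-(\tau_i)+(1-\tau_i)k_i^+(\tau_i).
\]
Then, for every linear map $H$ from $\R^n$ to a Euclidean space,
\[
\E\|H(X-\bar X)\|^2\le C\big(\|H\|_F^2+p\|H\|_{\rm op}^2\big).
\]
\end{lemma}

\subsection{Bounding the remainder}

The inequality $|I|\le p$ only gives $M\le p\sqrt h$, which is too large by a factor $\sqrt p$. To remove this factor, we deduce an exponential inequality for the set $I$ from Corollary~\ref{cor:mult}. We make it uniform in $v$ by a PAC-Bayesian argument (Catoni, 2007), applied at several scales in the spirit of Audibert and Bousquet (2007).

\begin{proposition}[Control of the remainder]\label{prop:rem}
If $r\le c$ and $\eps\le c_r$, then
\[
\PP(\widehat\theta\ne\tc)+\E\|R\|^2+\E\|m\|_4^4+\E\sum_{i\in I}m_i^2\le C_r\eps^2.
\]
\end{proposition}

\subsection{Reduction to Gaussian noise}

Two different noise laws are easily told apart from the responses. They are hard to tell apart from $\G$ if they agree to first order at the target.

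\begin{proposition}[Universality]\label{prop:univ}
Consider two models with the same design, which satisfy Assumption~\ref{ass} with the same $\tau_i$ and $\kappa_i$. If $r\le c$ and $\eps\le c_r$, then the two laws of $\widehat\theta$ are at total variation distance at most $C_r\eps$.
\end{proposition}

We may therefore work in the Gaussian model
\begin{equation}\label{eq:gauss}
Y_i=\sigma_i\big(g_i-\Phi^{-1}(\tau_i)\big),\qquad
\sigma_i=\varphi\big(\Phi^{-1}(\tau_i)\big)/\kappa_i,
\end{equation}
where the $g_i=\Phi^{-1}(U_i)$ are independent standard normal variables.

\subsection{The Gaussian model}\label{sec:gauss}

Under \eqref{eq:gauss}, an equivariant estimator is the sum of the generalized least squares estimator and an independent vector. This is the finite-sample form of the convolution theorem (H\'ajek, 1970). The law of $\widehat\theta$ is thus smoothed by a Gaussian law, and the following central limit theorem becomes relevant. Its proof combines Gaussian interpolation with the cumulant expansion of Barbour (1986).

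\begin{lemma}[Smoothed central limit theorem]\label{lem:clt}
Let $L\ge1$. Let $w_1,\dots,w_n\in\R^p$ satisfy $\sum_iw_iw_i^\top\preceq L\,\Id$ and $\|w_i\|^2\le Lh$. Let $X_1,\dots,X_n$ be independent and centered, with $\E X_i^4\le L$. Then for all $\Gamma\succeq0$ and $\Sigma\succeq\Id/L$,
\[
\tv\Big(\sum_iw_iX_i+N_\Sigma,\ N_{\Sigma+\Gamma}\Big)\le
C(L)\Big(\eps+\Big\|\sum_i\Var(X_i)w_iw_i^\top-\Gamma\Big\|_F\Big).
\]
\end{lemma}

The lemma does not apply to the fitted scores, which are dependent. Bounded multiplicative systems are known to be dominated in convex order by independent two-valued variables (Karagulyan, 2021). Here the fitted scores are almost two-valued already, so adding a noise of variance $O(r)$ makes them exactly independent. That noise is approximately Gaussian given $\G$, and we can borrow it from the least squares component.

\begin{proposition}[Gaussian noise]\label{prop:gauss}
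In model \eqref{eq:gauss}, if $r\le c$ and $\eps\le c_r$, then $\tv(\widehat\theta,N_V)\le C_r\eps$.
\end{proposition}

\appendix

\section{Proofs of the results in Section~\ref{sec:framework}}

\subsection{Proof of Lemma~\ref{lem:ci}}

Write $L_y(\theta)=\sum_i\rho_\tau(y_i-\ip{z_i}{\theta})$. We regard $\tc$ and $s$ as functions of $y\in\R^n$; they are Borel by the measurable maximum theorem.

A local minimizer of a convex function is a global one. Likewise, a point of a convex set that is lexicographically smallest in a neighborhood is smallest in the whole set. Being the selected minimizer is therefore a local property. This proves that $\tc=\widehat\theta$ when $\tc$ is interior to the ball.

Suppose that $\tc(y)=\theta$ and that $\mathrm{sign}(y_i'-\ip{z_i}{\theta})=s_i(y)$ for all $i$. Then $L_y-L_{y'}$ is constant near $\theta$, so $\tc(y')=\theta$ and $s(y')=s(y)$.

Fix $\varsigma\in\{-1,0,1\}^n$ and let $J=\{i:\varsigma_i=0\}$. Let $y^T$ be the vector equal to $y$ on $J$ and to $T\varsigma$ outside $J$. If $s(y)=\varsigma$, the previous paragraph gives $s(y^T)=\varsigma$ and $\tc(y^T)=\tc(y)$ for all large $T$. Let $\mathcal D$ be the Borel set of those $y_J$ for which $s(y^T)=\varsigma$ for all large integers $T$. For $y_J\in\mathcal D$, let $\vartheta(y_J)$ be the eventual value of $\tc(y^T)$. Then
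\[
\{s(y)=\varsigma\}=\{y_J\in\mathcal D\}\cap\bigcap_{i\notin J}\big\{\varsigma_i\big(y_i-\ip{z_i}{\vartheta(y_J)}\big)>0\big\}.
\]
On this set $\tc=\vartheta(y_J)$, and $y_i=\ip{z_i}{\tc}$ for $i\in J$. So conditioning on $\tc$ is the same as conditioning on $Y_J$. Given $Y_J$, the set is a product of half-lines. By Fubini's theorem, the other responses are then independent, with their original laws restricted to these half-lines. The laws of the $U_i$ follow from the continuity of the $F_i$.

Finally, if $|I|>p$, then $\sum_{i\in I}\lambda_iz_i=0$ for some nonzero $\lambda$ determined by $I$. This forces $\sum_{i\in I}\lambda_iY_i=0$. For each of the finitely many values of $I$, that event has probability zero. \qed

\subsection{Proof of Corollary~\ref{cor:mult}}

1. By Lemma~\ref{lem:ci}, the product equals $\E[\prod_{i\in J}k_i(U_i)\mid\G]$. Its mean is zero by independence.

2. The conditional mean of $k(U_i)$ is $(1-u_i)q(u_i)$ if $s_i=-1$, and $-u_iq(u_i)$ if $s_i=1$. If $s_i=0$, it is $(1-2u_i)q(u_i)+u_i(1-u_i)q'(u_i)$.

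3. The vector $\xi$ is a conditional expectation of $(2U_i-1)_i$. The latter is a conditional expectation of a Rademacher vector, which has the law of $\E[\sqrt{\pi/2}\,g\mid\mathrm{sign}(g)]$. Since $\sqrt{\pi/2}\le2$, Jensen's inequality gives the first claim. Apply it to $e^{\lambda\Psi}$ with $\lambda>0$. Gaussian concentration gives
\[
\E e^{\lambda\Psi(\xi)}\le\exp\big(\lambda\E\Psi(2g)+2\lambda^2L^2\big),
\]
and Chernoff's bound concludes. \qed

\section{Proofs of the results in Sections~\ref{sec:dec} to~\ref{sec:gauss}}

We write $e_i=\kappa_im_i-(u_i-\tau_i)$, so that $\|e\|\le K\|m\|_4^2$. The matrix $G=ZA^{-1}Z^\top$ satisfies
\begin{equation}\label{eq:G}
m=G\xi+ZA^{-1}R,\qquad|G_{ij}|\le K\sqrt{h_ih_j},\qquad\sum_jG_{ij}^2\le K^2h_i.
\end{equation}
By item 1 of Corollary~\ref{cor:mult}, the $\xi_i$ are orthogonal in $L^2$.

\subsection{Proofs of Lemmas~\ref{lem:dec} and~\ref{lem:avg}}

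\begin{proof}[Proof of Lemma~\ref{lem:dec}]
The optimality conditions read $\sum_ia_iz_i=\nu\tc$. Here $a_i\in[\tau-1,\tau]$, with $a_i=\tau-\un_{Y_i<m_i}$ for $i\notin I$. The multiplier $\nu\ge0$ vanishes if $\tc$ is interior to the ball. By the definition of $\xi_i$,
\[
a_i=\xi_i+\tau-u_i+\gamma_i\un_{i\in I},\qquad|\gamma_i|\le1.
\]
Using \eqref{eq:target}, we obtain
\begin{equation}\label{eq:kkt}
\sum_i(u_i-\tau_i)z_i+\nu\tc=S+\sum_{i\in I}\gamma_iz_i.
\end{equation}
The last sum has norm at most $\sqrt{|I|}\le\sqrt p$. Also
\[
\sum_i(u_i-\tau_i)m_i\ge\|m\|^2/K=\|\tc\|^2/K.
\]
Taking the inner product of \eqref{eq:kkt} with $\tc$ gives the first claim. The second follows from $\E\|S\|^2\le p$. If $\nu=0$, then \eqref{eq:kkt} reads $R=Z^\top e+\sum_{i\in I}\gamma_iz_i$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\lambda_i=k_i^+(\tau_i)-k_i^-(\tau_i)$. The function $t\mapsto\bar X_i+\lambda_it$ equals $k_i^+(\tau_i)$ at $t=\tau_i$ and $k_i^-(\tau_i)$ at $t=\tau_i-1$. Hence
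\[
X_i-\bar X_i=\lambda_i\xi_i+d_i,\qquad|d_i|\le C(|m_i|+\un_{i\in I}).
\]
By orthogonality, the first term contributes at most $C\|H\|_F^2$. The second contributes at most $\|H\|_{\rm op}^2\,\E\|d\|^2\le Cp\|H\|_{\rm op}^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rem}}

\textbf{Step 1: an exponential inequality for $I$.}
Item 2 of Corollary~\ref{cor:mult}, with $q(u)=u-\tau_i$, produces the variables
\[
\eta_i=u_i(1-u_i)\un_{i\in I}-(u_i-\tau_i)\xi_i.
\]
They satisfy $|\eta_i|\le1/2$. By item 1, $\E\prod_i(1+\lambda_i\eta_i)=1$ for every deterministic $\lambda\in[0,1]^n$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\E\exp\sum_i\lambda_i(\eta_i-\eta_i^2)\le1$.

By \eqref{eq:basic}, $\eta_i^2\le\frac12u_i(1-u_i)\un_{i\in I}+2K^2m_i^2$. Therefore $\eta_i-\eta_i^2\ge\chi_i$, where
\[
\chi_i=c_1\un_{i\in I}-\kappa_im_i\xi_i-C_1m_i^2
\]
and $c_1,C_1>0$ depend only on $K$. We have shown that
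\begin{equation}\label{eq:exp}
\E\exp\Big(\sum_i\lambda_i\chi_i\Big)\le1\qquad\text{for all }\lambda\in[0,1]^n.
\end{equation}

\textbf{Step 2: uniformity over directions.}
Let $\mu=\sqrt{h/p}$, and let $t$ range over the numbers $1,2,4,\dots$ not exceeding $\sqrt p$. Put
\[
\phi_t(y)=\min\Big\{1,\Big(\frac{2|y|}{t\mu}-1\Big)_+\Big\},\qquad
\Lambda_t=\int\exp\Big(\sum_i\phi_t(\ip{z_i}{v'})\chi_i\Big)\pi_t(dv'),
\]
where $\pi_t$ is the centered Gaussian law with covariance $(t^{3/2}/p)\Id$. By \eqref{eq:exp}, $\E\Lambda_t\le1$. Markov's inequality then gives $\E(\log_+\Lambda_t)^2\le2$.

For $\|v\|\le1$, the translate of $\pi_t$ by $v$ has Kullback--Leibler divergence at most $pt^{-3/2}/2$ from $\pi_t$. Let $N$ be a standard normal variable. The Donsker--Varadhan inequality gives, simultaneously for all such $v$,
\[
\sum_i\chi_i\,\E_N\phi_t\Big(\ip{z_i}{v}+t^{3/4}\mu\sqrt{h_i/h}\,N\Big)\le\frac{p}{2t^{3/2}}+\log\Lambda_t.
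\]
Multiply by $t\mu$ and sum over $t$. With the deterministic functions
\[
W_i(y)=\sum_tt\mu\,\E_N\phi_t\Big(y+t^{3/4}\mu\sqrt{h_i/h}\,N\Big),
\]
and since $\mu p=\eps$, we obtain
\begin{equation}\label{eq:D1}
\sup_{\|v\|\le1}\sum_i\chi_iW_i(\ip{z_i}{v})\le D_1:=2\eps+\sum_tt\mu\log_+\Lambda_t.
\end{equation}
As $\sum_tt\mu\le2\sqrt h$, we have $\E D_1^2\le C\eps^2$.

The nonnegative functions $W_i$ have three properties.

(a) \emph{If $|y|\le\sqrt h$, then $|y|\le\mu+4W_i(y)$.} Suppose $|y|\ge\mu$ and choose the level $t$ with $t\mu\le|y|<2t\mu$. When $N$ has the sign of $y$, the function $\phi_t$ takes the value one. So $W_i(y)\ge t\mu/2\ge|y|/4$.

(b) \emph{$W_i(0)\le C\sqrt{h_i/p}$.} By Markov's inequality for $N^8$, the term of level $t$ is at most $Ct\mu\cdot t^{-2}(h_i/h)^4$.

(c) \emph{$W_i$ is $C$-Lipschitz.} The derivative of $t\mu\phi_t$ has modulus $2$ on $\{t\mu/2<|y|<t\mu\}$ and vanishes almost everywhere else. Hence, almost everywhere,
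\[
|W_i'(y)|\le2\sum_t\Big(\un_{t\mu/4<|y|<5t\mu/4}+\PP\big(|N|>t^{1/4}/4\big)\Big)\le C.
\]

Write $W_i^v=W_i(\ip{z_i}{v})$. By (b) and (c), for $\|v\|\le1$,
\begin{equation}\label{eq:W}
\|W^v\|\le C,\qquad\|W^v\|_\infty\le C\sqrt h.
\end{equation}
By (a), $M\le\eps+4\sup_v\sum_{i\in I}W_i^v$. We bound the last sum with \eqref{eq:D1}, and insert $m=G\xi+ZA^{-1}R$ in the term $\kappa_im_i\xi_i$ of $\chi_i$. This yields
\begin{equation}\label{eq:M}
M\le C\big(\eps+D_1+D_2+\Xi\|R\|+\|m\|_4^2\big),
\end{equation}
where
\[
D_2=\sup_{\|v\|\le1}\Big|\sum_{i,j}\kappa_iW_i^vG_{ij}\xi_i\xi_j\Big|,\qquad
\Xi=\sup_{\|v\|,\|v'\|\le1}\sum_i\kappa_iW_i^v\ip{z_i}{v'}\xi_i.
\]

\textbf{Step 3: bounds on $D_2$ and $\Xi$.}
The diagonal terms of $D_2$ contribute at most $C(\sum_ih_i^2)^{1/2}\le C\eps$, by \eqref{eq:G} and \eqref{eq:W}.

Put $\zeta_i=2U_i-1$. For $i\ne j$, Lemma~\ref{lem:ci} gives $\xi_i\xi_j=\E[\zeta_i\zeta_j\mid\G]$. By Jensen's inequality, replacing $\xi$ by $\zeta$ can only increase the second moment of the off-diagonal supremum. By the decoupling inequality (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1), replacing $\zeta_j$ by an independent copy $\zeta_j'$ costs at most a universal factor. It remains to bound
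\[
\E\sup_v\Big|\sum_i\mathrm{sign}(\zeta_i)\,\ell_iW_i(\ip{z_i}{v})\Big|^2,\qquad
\ell_i=\kappa_i|\zeta_i|\sum_{j\ne i}G_{ij}\zeta_j'.
\]
The signs are Rademacher variables independent of $\ell$, and $\E\ell_i^2\le Ch_i$. For $\ell_i\neq0$, the map $y\mapsto\ell_i(W_i(y/\ell_i)-W_i(0))$ is $C$-Lipschitz and vanishes at zero. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) removes such maps at the cost of a constant factor. The last display is therefore at most
\[
C\sum_i\E\ell_i^2\,W_i(0)^2+C\,\E\Big\|\sum_i\mathrm{sign}(\zeta_i)\ell_iz_i\Big\|^2\le C\sum_ih_i^2.
\]
Thus $\E D_2^2\le C\eps^2$.

As a function of $\xi$, the quantity $\Xi$ is convex and $C\sqrt h$-Lipschitz, by \eqref{eq:W}. Replace $\xi$ by a standard Gaussian vector. By (c) and \eqref{eq:W}, the increment of the resulting process between $(v,v')$ and $(v_1,v_1')$ has variance at most
\[
Ch\big(\|v-v_1\|^2+\|v'-v_1'\|^2\big).
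\]
By the Sudakov--Fernique inequality, its expected supremum is at most $C\sqrt{hp}$. Item 3 of Corollary~\ref{cor:mult} gives $\PP(\Xi>r)\le e^{-c_r/h}$ when $\eps\le c_r$.

\textbf{Step 4: bounds on $R$ and $\|m\|_4$.}
Consider the event
\[
\Ev=\big\{\Xi\le r,\ \ K(\|S\|+\sqrt p)<r/\sqrt h\big\}.
\]
The function $\xi\mapsto\|Z^\top\xi\|$ is convex and $1$-Lipschitz, and $\sqrt p=\eps/\sqrt h$. Item 3 of Corollary~\ref{cor:mult} and Step 3 give $\PP(\Ev^c)\le2e^{-c_r/h}$ when $\eps\le c_r$. The same item gives
\[
\E\|S\|^4\le Cp^2,\qquad\E\|G\xi\|_4^4\le C\sum_ih_i^2\le C\eps^2.
\]

On $\Ev$, Lemma~\ref{lem:dec} shows that $\tc$ is interior to the ball. So $\tc=\widehat\theta$ there, and $\PP(\widehat\theta\ne\tc)\le C_rh$. We also have $\|R\|\le Cr/\sqrt h$ on $\Ev$. Since $\|Zv\|_4^2\le\|Zv\|_\infty\|Zv\|\le\sqrt h\|v\|^2$ for all $v$, identity \eqref{eq:G} gives
\begin{equation}\label{eq:m4}
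\|m\|_4^2\le2\|G\xi\|_4^2+Cr\|R\|\qquad\text{on }\Ev.
\end{equation}
Combining Lemma~\ref{lem:dec}, \eqref{eq:M} and \eqref{eq:m4},
\[
\|R\|\le C\big(\eps+D_1+D_2+\|G\xi\|_4^2\big)+Cr\|R\|\qquad\text{on }\Ev.
\]
The constant $C$ does not depend on $r$, so we may assume $Cr\le1/2$. It follows that
\[
\E\big[(\|R\|^2+\|m\|_4^4)\un_\Ev\big]\le C\eps^2.
\]
On $\Ev^c$ we use $\|R\|\le C(\|S\|+\sqrt p)$ and $\|m\|_4^4\le h\|\tc\|^4\le1/h$. This event contributes at most
\[
Cp\,\PP(\Ev^c)^{1/2}+\PP(\Ev^c)/h\le C_r\eps^2.
\]

\textbf{Step 5: the fit at the interpolated points.}
Apply item 2 of Corollary~\ref{cor:mult} with $q(u)=(u-\tau_i)^3$ and take expectations. Since $|u_i-\tau_i|\ge|m_i|/K$,
\begin{equation}\label{eq:cubic}
\E\sum_{i\in I}m_i^2\le C\,\E\sum_i(u_i-\tau_i)^3\xi_i.
\end{equation}
Let $T_i=\sum_{j\ne i}G_{ij}\xi_j$. As in Step 4, $\E\|T\|_4^4\le C\eps^2$, and $\E\|T\|^2\le Cp$ by orthogonality. By \eqref{eq:G}, $u_i-\tau_i=\kappa_iT_i+d_i$ with
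\[
d_i=\kappa_iG_{ii}\xi_i+\kappa_i\ip{z_i}{A^{-1}R}-e_i,\qquad\E\|d\|^2\le C_r\eps^2.
\]
Replacing $(u_i-\tau_i)^3$ by $\kappa_i^3T_i^3$ in \eqref{eq:cubic} therefore costs at most
\[
C\,\E\big[\|d\|\,(\|m\|_4^2+\|T\|_4^2)\big]\le C_r\eps^2.
\]

Let $P_{i,l}=\sum_{j\ne i}(G_{ij}\xi_j)^l$. Newton's identity reads
\[
T_i^3=6E_i+3T_iP_{i,2}-2P_{i,3},
\]
where $E_i$ is the third elementary symmetric polynomial in $(G_{ij}\xi_j)_{j\ne i}$. Item 1 of Corollary~\ref{cor:mult} gives $\E[\xi_iE_i]=\E[\xi_iT_i]=0$. Moreover $\sum_i|P_{i,3}|\le\sum_{i,j}|G_{ij}|^3\le Chp$.

For the middle term, write $P_{i,2}=(HX)_i$ with $X_j=\xi_j^2$ and $H_{ij}=G_{ij}^2\un_{i\ne j}$. The matrix $H$ is symmetric, with nonnegative entries and row sums at most $K^2h$. So $\|H\|_{\rm op}\le Ch$, and $\|H\|_F^2\le Ch^2p$ by \eqref{eq:G}. Since $\E[\xi_iT_i]=0$, we may subtract the constant $(H\bar X)_i$ from $P_{i,2}$. Lemma~\ref{lem:avg} then gives
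\[
\sum_i\big|\E[\xi_iT_iP_{i,2}]\big|\le\big(\E\|T\|^2\big)^{1/2}\big(\E\|H(X-\bar X)\|^2\big)^{1/2}\le Chp.
\]
The right-hand side of \eqref{eq:cubic} is thus at most $C_r\eps^2$. \qed

\subsection{Proof of Proposition~\ref{prop:univ}}

Let $F_i^+$ and $F_i^-$ be the distribution functions in the two models, and put $F_i=(F_i^++F_i^-)/2$. The model $(F_i)$ satisfies Assumption~\ref{ass} with the same $\tau_i$ and $\kappa_i$. All expectations below refer to it.

Write $dF_i^\pm/dF_i=1\pm k_i$, with $|k_i|\le1$, and set $\omega_i=\E[k_i(Y_i)\mid\G]$. The $\sigma$-field $\G$ on $\R^n$ is the same in all three models. By Lemma~\ref{lem:ci}, the restrictions of the two given models to $\G$ have densities $\prod_i(1\pm\omega_i)$.

If $i\in I$, then
\[
\omega_i=\frac{f_i^+(m_i)-f_i^-(m_i)}{f_i^+(m_i)+f_i^-(m_i)},
\]
so $|\omega_i|\le C|m_i|$. If $i\notin I$, then
\[
|\omega_i|\le\frac{|F_i^+(m_i)-F_i(m_i)|}{\min(u_i,1-u_i)}\le Cm_i^2,
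\]
because $F_i^+$ and $F_i$ have the same value and derivative at zero. By Proposition~\ref{prop:rem}, the Hellinger affinity of the two restrictions is
\[
\mathcal A=\E\prod_i(1-\omega_i^2)^{1/2}\ge1-\E\sum_i\omega_i^2\ge1-C_r\eps^2.
\]
Their total variation distance is at most $\sqrt{2(1-\mathcal A)}\le C_r\eps$. Finally, $\tc$ is $\G$-measurable, and $\PP(\widehat\theta\ne\tc)\le C_r\eps^2$ in each model. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}

We may assume $\eps\le1$. After multiplying by $\Sigma^{-1/2}$ and enlarging $L$, we may also assume $\Sigma=\Id$. For a Borel set $E$, put $f(x)=\PP(x+N_\Id\in E)$. Then
\[
\nabla^kf(x)=\E[\un_E(x+N_\Id)\mathrm{He}_k(N_\Id)],
\]
where $\mathrm{He}_k$ is the Hermite tensor of order $k$. Since $\E\ip{\mathcal T}{\mathrm{He}_k(N_\Id)}^2\le k!\|\mathcal T\|_F^2$ for every tensor $\mathcal T$, we have $\|\nabla^kf(x)\|_F\le\sqrt{k!}$.

For a centered variable $X$ and a function $q$ with bounded third derivative,
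\[
\Big|\E[Xq(X)]-\E X^2\,\E q'(X)-\tfrac12\E X^3\,\E q''(X)\Big|\le2\,\E X^4\,\|q'''\|_\infty.
\]
Indeed, the left-hand side vanishes for polynomials of degree two, and Taylor's formula bounds the rest.

Let $\Theta_t=\sqrt t\sum_iw_iX_i+\sqrt{1-t}\,N_\Gamma$ for $t\in[0,1]$. We differentiate $\E f(\Theta_t)$, apply the last inequality to each $X_i$, and integrate by parts in $N_\Gamma$. This gives
\[
\frac{d}{dt}\E f(\Theta_t)=
\frac12\Big\langle\sum_i\Var(X_i)w_iw_i^\top-\Gamma,\ \E\nabla^2f(\Theta_t)\Big\rangle
+\frac{\sqrt t}{4}\Big\langle\sum_i\E X_i^3\,w_i^{\otimes3},\ \E\nabla^3f(\Theta_t)\Big\rangle+\varrho_t,
\]
with $|\varrho_t|\le C(L)\sum_i\|w_i\|^4\le C(L)\eps^2$. Moreover,
\[
\Big\|\sum_i\E X_i^3\,w_i^{\otimes3}\Big\|_F^2\le C(L)\sum_{i,j}|\ip{w_i}{w_j}|^3
\le C(L)\,h\,\Big\|\sum_iw_iw_i^\top\Big\|_F^2\le C(L)\eps^2.
\]
Integrate over $t$ and take the supremum over $E$. \qed

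\subsection{Proof of Proposition~\ref{prop:gauss}}

We write $W\approx W'$ if $\tv(W,W')\le C_r\eps$. The $\sigma_i$ lie in $[c,C]$. Put $t_i=\tau_i(1-\tau_i)$ and
\[
B=\sum_i\frac{z_iz_i^\top}{\sigma_i^2},\qquad b_i=\frac{B^{-1}z_i}{\sigma_i},\qquad
\alpha_i=\frac{\sigma_i\kappa_i}{t_i},\qquad w_i=A^{-1}z_i-\alpha_ib_i.
\]
Both families $(b_i)$ and $(w_i)$ satisfy the conditions of Lemma~\ref{lem:clt} with $L=C$.

\textbf{Step 1: a conditional form of Lemma~\ref{lem:clt}.}
Let $(v_i)$ be one of these two families. Let $Q_i$ be a function of $U_i$ with $\E Q_i^4\le C$, bounded by $C$ on $\{|U_i-\tau_i|\le Kr\}$. Put
\[
\Gamma=\sum_i\E[\Var(Q_i\mid\psi_i)]\,v_iv_i^\top.
\]
We claim that, for every $\G$-measurable vector $W$ and every $\Sigma\succeq c\,\Id$,
\begin{equation}\label{eq:cond}
W+\sum_iv_i\big(Q_i-\E[Q_i\mid\G]\big)+N_\Sigma\ \approx\ W+N_{\Sigma+\Gamma}.
\end{equation}
Given $\G$, the variables $Q_i-\E[Q_i\mid\G]$ are independent and centered, with fourth moments at most $C$. So Lemma~\ref{lem:clt} applies conditionally, and it suffices to bound the expected Frobenius error.

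The variables $X_i=\Var(Q_i\mid\G)$ satisfy the conditions of Lemma~\ref{lem:avg}, with $k_i^-(u)=\Var(Q_i\mid U_i<u)$ and $k_i^+(u)=\Var(Q_i\mid U_i>u)$. The corresponding constants are $\bar X_i=\E\Var(Q_i\mid\psi_i)$. The map $H\colon x\mapsto\sum_ix_iv_iv_i^\top$ satisfies
\[
\|H\|_F^2=\sum_i\|v_i\|^4\le C\eps^2,\qquad
\|H\|_{\rm op}^2\le\max_i\sum_j\ip{v_i}{v_j}^2\le Ch.
\]
Hence $\E\|\sum_iX_iv_iv_i^\top-\Gamma\|_F^2\le C\eps^2$, which proves \eqref{eq:cond}.

\textbf{Step 2: extracting a Gaussian component.}
Let $\bar\theta=\sum_ib_ig_i$, a centered Gaussian vector with covariance $B^{-1}$. The variables $Y_i$ and $\ip{z_i}{\bar\theta}$ both have covariance $B^{-1}z_i$ with $\bar\theta$. So $Y-Z\bar\theta$ is independent of $\bar\theta$. The rule for ties commutes with translations, so $\widehat\theta(Y)-\bar\theta=\widehat\theta(Y-Z\bar\theta)$. Consequently, $\widehat\theta$ has the same law as $\widehat\theta-\bar\theta+N_{B^{-1}}$.

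Let $\bar g_i=\E[g_i\mid\G]$. For $i\notin I$,
\[
\bar g_i=\frac{\varphi(\Phi^{-1}(u_i))}{u_i(1-u_i)}\,\xi_i.
\]
Thus $|\bar g_i-\alpha_i\xi_i|\le C(|m_i|+\un_{i\in I})$ for all $i$. These variables are orthogonal, by item 1 of Corollary~\ref{cor:mult}. Therefore
\[
\E\Big\|\sum_ib_i(\bar g_i-\alpha_i\xi_i)\Big\|^2\le Ch\,\E\big(\|m\|^2+|I|\big)\le C\eps^2.
\]
By the definition of $R$,
\[
\tc-\bar\theta=\sum_iw_i\xi_i-\sum_ib_i(g_i-\bar g_i)+\Big[A^{-1}R-\sum_ib_i(\bar g_i-\alpha_i\xi_i)\Big].
\]
By Proposition~\ref{prop:rem}, the bracket has expected norm at most $C_r\eps$, and $\PP(\widehat\theta\ne\tc)\le C_r\eps^2$. Translating $N_{B^{-1}}$ by a vector $x$ changes its law by at most $C\|x\|$ in total variation. Conditioning on the data, we get
\[
\widehat\theta\approx\sum_iw_i\xi_i-\sum_ib_i(g_i-\bar g_i)+N_{B^{-1}}.
\]
Now apply \eqref{eq:cond} with $v_i=b_i$ and $Q_i=-g_i$. Since $\E[g_i\mid\psi_i]=\alpha_i\psi_i$, we obtain
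\begin{equation}\label{eq:smoothed}
\widehat\theta\approx\sum_iw_i\xi_i+N_{\Sigma_1},\qquad
\Sigma_1=B^{-1}+\sum_i(1-\alpha_i^2t_i)b_ib_i^\top\succeq c\,\Id.
\end{equation}

\textbf{Step 3: making the scores independent.}
Define
\[
Q_i=\begin{cases}
\tau_i-Kr-1,&U_i<\tau_i-Kr,\\
2U_i-1,&|U_i-\tau_i|\le Kr,\\
\tau_i+Kr,&U_i>\tau_i+Kr.
\end{cases}
\]
On each of the two outer intervals, $Q_i$ is the average of $2U_i-1$ over that interval. Since $u_i$ always lies in the middle interval, Lemma~\ref{lem:ci} gives $\E[Q_i\mid\G]=\xi_i$. For the same reason, $\E[Q_i\mid\psi_i]=\psi_i$. The $Q_i$ are independent, centered and bounded by one. Their variance is $t_i+\delta_i$, where
\[
\delta_i=\E\Var(Q_i\mid\psi_i)=\E(Q_i-\psi_i)^2\le Cr.
\]
Let $\Gamma_2=\sum_i\delta_iw_iw_i^\top$, so that $\Gamma_2\preceq Cr\,\Id$. Neither this constant nor $\Sigma_1$ depends on $r$. For $r\le c$ we therefore have $\Sigma_1-\Gamma_2\succeq\Sigma_1/2$.

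We use \eqref{eq:cond} from right to left, with $v_i=w_i$, and then Lemma~\ref{lem:clt} without conditioning:
\[
\sum_iw_i\xi_i+N_{\Sigma_1}\ \approx\ \sum_iw_iQ_i+N_{\Sigma_1-\Gamma_2}\ \approx\ N_{\Sigma_2},\qquad
\Sigma_2=\Sigma_1+\sum_it_iw_iw_i^\top.
\]

\textbf{Step 4: the covariance.}
We have $\sum_ib_ib_i^\top=B^{-1}$ and
\[
\sum_it_i\alpha_iA^{-1}z_ib_i^\top=A^{-1}\Big(\sum_i\kappa_iz_iz_i^\top\Big)B^{-1}=B^{-1}.
\]
It follows that
\[
\sum_it_iw_iw_i^\top=V-2B^{-1}+\sum_it_i\alpha_i^2b_ib_i^\top,\qquad
\Sigma_1=2B^{-1}-\sum_it_i\alpha_i^2b_ib_i^\top.
\]
Hence $\Sigma_2=V$. Together with \eqref{eq:smoothed} and Step 3, this gives $\widehat\theta\approx N_V$. \qed

\section{Proofs of the results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}

Total variation is invariant under invertible affine maps, so we use the coordinates of Section~\ref{sec:notation}. Model \eqref{eq:gauss} has the same $\tau_i$ and $\kappa_i$ as the given model, so it also satisfies \eqref{eq:target}. Both models satisfy Assumption~\ref{ass} with a common constant that depends only on $K$.

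Fix $r$ small enough for Propositions~\ref{prop:univ} and~\ref{prop:gauss} to apply with this constant. If $\eps\le c_r$, these propositions and the triangle inequality give $\tv(\widehat\theta,N_V)\le C_r\eps$. Otherwise $\tv(\widehat\theta,N_V)\le1\le\eps/c_r$. Since $r$ depends only on $K$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $n=kp$, and repeat each vector of the canonical basis of $\R^p$ exactly $k$ times. Then $h=1/k$. In model $l\in\{0,1\}$, let $Y_i=q_l(U_i)$ with independent uniform $U_i$ and
\[
q_l(u)=(u-\tau)+l\,(u-\tau)^2/4.
\]
Both functions are smooth and increasing on $[0,1]$, with $q_l(\tau)=0$ and $q_l'(\tau)=1$. So both models satisfy Assumption~\ref{ass} with $\beta^*=0$, $\tau_i=\tau$ and $\kappa_i=1$.

The coordinates of $\widehat\beta$ are independent. Each has the law of $q_l(U_{(j)})$, where $U_{(j)}$ is the $j$-th smallest of $k$ uniform variables. The index $j$ satisfies $|j-k\tau|\le1$ and is the same in both models.

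The density of $U_{(j)}$ at $u$ is $k\,\PP(\mathrm{Bin}(k-1,u)=j-1)$. By Stirling's formula, it is at least $c\sqrt k$ when $|u-\tau|\le2/\sqrt k$ and $k\ge k_0$. At $y=k^{-1/2}+1/(4k)$, the two distribution functions of a coordinate differ by
\[
\PP\Big(k^{-1/2}<U_{(j)}-\tau\le k^{-1/2}+\frac1{4k}\Big)\ge\frac{c}{\sqrt k}.
\]
Kontorovich (2025) proved that product measures satisfy
\[
\tv\Big(\bigotimes_jP_j,\bigotimes_jP_j'\Big)\ge c_0\min\Big\{1,\Big(\sum_j\tv(P_j,P_j')^2\Big)^{1/2}\Big\}
\]
with a universal constant $c_0>0$. This gives the bound $c\min(1,\sqrt{p/k})$. \qed

\subsection{Proof of Corollary~\ref{cor:random}}

After a linear change of coordinates, $\Sigma=\Id$. We may assume $Dp\le n$. Let $\Sigma_n$ and $J_n$ be the empirical versions of $\Sigma$ and $J$, and put
\[
\Delta=\|\Sigma_n-\Id\|_F+\|J_n-J\|_F.
\]
Then $\E\Delta^2\le C\,\E\|X\|^4/n\le CDp/n$. So the event $\Delta>1/(2K)$ has probability at most $CDp/n$.

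On the complementary event, the design spans $\R^p$ and $h\le2D/n$. By Theorem~\ref{thm:main}, the conditional law of $\sqrt n(\widehat\beta-\beta^*)$ is then within $C\sqrt{Dp/n}$ of the centered Gaussian law with covariance $\tau(1-\tau)J_n^{-1}\Sigma_nJ_n^{-1}$. This matrix and $\tau(1-\tau)J^{-2}$ have their eigenvalues in $[c,C]$ and are at Frobenius distance at most $C\Delta$. The Kullback--Leibler divergence between the two Gaussian laws is therefore at most $C\Delta^2$. Pinsker's inequality and integration over the design complete the proof. \qed

\end{document}
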